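\documentclass[oneside,english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Xb}{\mathcal X_b}
\newcommand{\Ls}{L^*}
\newcommand{\Risk}{\mathcal R}
\newcommand{\fc}{f_n^{comp}}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{bem}[thm]{Remark}
\newtheorem{bsp}[thm]{Example}

\title{\textbf{A Pick Condition Characterizes Universal Consistency\\ of Localized Support Vector Machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
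Localized support vector machines (SVMs) are trained on overlapping regions and then combined by weight functions. With a shifted Lipschitz loss they have been stated to be risk consistent for all weights and all distributions, however heavy the tails. We disprove this statement and determine exactly for which weights it holds in regression: for every region, a Pick kernel built from the weight and the kernel must become positive semi-definite after conditioning on finitely many points. For Gaussian kernels this leaves only weights that are essentially constant on their regions. For all continuous kernels on a connected space it excludes every continuous partition of unity that localizes. If the condition fails, the risk can tend to $+\infty$ along a subsequence although each local SVM is consistent. We find the exact rate of this divergence under a moment of order $q<1$, and show that a first moment prevents it while no weaker moment does. Using the weights during training restores universal consistency.
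\end{abstract}

\section{Introduction}

A common way to apply kernel methods to large samples is to cover the input space by regions, to fit one support vector machine (SVM) per region, and to predict by a weighted mean of the local fits. \citet[Theorem~3.1]{D17} states that, for convex Lipschitz losses, this composed predictor is risk consistent for arbitrary overlapping regions, arbitrary weights and all distributions. No moment of the output is assumed, because risks are computed with the shifted loss. The theorem was published in \citet{DC18} and is restated in \citet{D20}.

We ask how far a result of this kind can go. It turns out that one can have arbitrary weights or arbitrary distributions, but not both. A counterexample exists already for two overlapping intervals, plain averaging on the overlap, one Gaussian kernel and one regularization sequence. Our main result is a necessary and sufficient condition on the weights for universal consistency. It covers all bounded kernels with a separable and dense reproducing kernel Hilbert space, and it is the same for all the usual Lipschitz regression losses. It is accompanied by matching upper and lower bounds on the risk when the condition fails.

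Section~\ref{pre} fixes the setting and discusses earlier work. Section~\ref{results} contains the characterization, the lower bounds and a modified method that is consistent for all weights. Section~\ref{summary} is a summary, and all proofs are given in the appendix.

\section{Prerequisites}\label{pre}

\subsection{Shifted losses and support vector machines}

The input space $\X$ is a complete separable metric space, the output space is $\R$, and measurability refers to Borel sets. We observe $n$ independent copies $(x_i,y_i)$ of a pair $(X,Y)$ with distribution $P$ and input marginal $P^X$. We consider the following losses.
\begin{itemize}
\item[\textbf{(L)}] $L(y,t)=\psi(t-y)$, where $\psi:\R\to[0,\infty[$ is convex and Lipschitz continuous with constant $|L|_1$, $\psi(0)=0$, and $\psi(r)\to\infty$ as $|r|\to\infty$.
\end{itemize}
Examples are the absolute, pinball, $\eps$-insensitive, Huber and logistic regression losses. By convexity, the asymptotic slopes $a_\sigma:=\lim_{r\to\infty}\psi(\sigma r)/r$, $\sigma\in\{-1,1\}$, exist and are positive.

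The shifted loss is $\Ls(y,t):=L(y,t)-L(y,0)$, and the risk of $f:\X\to\R$ is
\[
\Risk_P(f):=\int\Ls(y,f(x))\,dP(x,y).
\]
It is finite for bounded measurable $f$, whatever $P$ is. The Bayes risk $\Risk_P^*\in[-\infty,0]$ is the infimum of $\Risk_P$ over these functions. Admitting unbounded functions gives the same value, see Appendix~\ref{shift}.

Let $k$ be a kernel on $\X$ with reproducing kernel Hilbert space (RKHS) $H$, feature map $\Phi(x):=k(\cdot,x)$ and $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$. Then $\|f\|_\infty\le\|k\|_\infty\|f\|_H$ for $f\in H$. The SVM $f_{P,\lambda}$ is the minimizer of $\Risk_P(f)+\lambda\|f\|_H^2$ over $H$. We use the following result of \citet[Theorems~5--7]{CVS09}, in which the loss may also depend on $x$.

\begin{prp}\label{rep}
Let $L(x,y,t)$ be a loss that is convex and Lipschitz continuous in $t$, let $k$ be bounded and measurable with separable RKHS, and let $\lambda>0$. For every distribution $P$ the SVM $f_{P,\lambda}$ exists and is unique. There is a measurable function $h$ with $|h|\le|L|_1$ such that $h(x,y)$ is a subgradient of $L(x,y,\cdot)$ at $f_{P,\lambda}(x)$ for all $(x,y)$, and such that, for every distribution $\tilde P$,
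\begin{equation}\label{repeq}
f_{P,\lambda}=-\frac1{2\lambda}\E_P[h\Phi],\qquad
\|f_{\tilde P,\lambda}-f_{P,\lambda}\|_H\le\frac1\lambda\bigl\|\E_{\tilde P}[h\Phi]-\E_P[h\Phi]\bigr\|_H .
\end{equation}
\end{prp}

For a finite set $S\subset\X$ let $H^S:=\{f\in H\mid f=0\text{ on }S\}$, and let $k^S$ be the reproducing kernel of $H^S$. Thus $k^S(\cdot,x)$ is the orthogonal projection of $\Phi(x)$ onto $H^S$, and $k^S(x,x)$ is the squared distance of $\Phi(x)$ from the span of $\Phi(S)$. Equivalently, $k^S$ is the covariance of a Gaussian process with covariance $k$ after conditioning on its values on $S$.

\subsection{Localized approaches and weights}

Local learning goes back to \citet{BV92}. \citet{H13} proves consistency of SVMs that are refitted around each test point. For partitions of the input space, \citet{MS16} and \citet{BS22} obtain learning rates with bounded outputs. Overlapping regions with general weights are studied by \citet{D17,D20}, \citet{DC18} and \citet{KC22}. The closest later consistency theorem is that of \citet{K24a}. It allows the regions to change with $n$, but for the losses in \textbf{(L)} it assumes $\E|Y|<\infty$. \citet{K24b} shows that, without this moment, convergence of shifted risks need not imply $L^1$-convergence. The failure we describe is of a different kind, since it concerns the shifted risk itself and does not occur for a global SVM.

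We work in the setting of \citet{D17}, where the regions are fixed before the training sample is drawn. Let $\X=\X_1\cup\dots\cup\X_B$ with measurable regions $\Xb$, and let $w_b:\X\to[0,1]$ be measurable. Throughout, we assume \textbf{(L)} and:
\begin{itemize}
\item[\textbf{(W1)}] $w_1+\dots+w_B=1$.
\item[\textbf{(W2)}] Each $w_b$ vanishes outside $\Xb$.
\item[\textbf{(K)}] Each region has a bounded measurable kernel $k_b$ on $\X$ whose RKHS $H_b$ is separable and dense in $L^1(\mu)$ for every probability measure $\mu$ on $\X$.
\end{itemize}
Gaussian kernels $\exp(-\gamma^{-2}\|x-x'\|_2^2)$ satisfy \textbf{(K)}, see \citet[Lemma~4.33 and Theorem~4.63]{SC08}.

Let $n_b$ be the number of inputs in $\Xb$. Given positive sequences $(\lambda_{(m,b)})_{m\in\N}$, the local SVMs and the composed predictor are
\begin{equation}\label{method}
\hat f_b:=\operatorname*{arg\,min}_{f\in H_b}\ \frac1{n_b}\sum_{i:\,x_i\in\Xb}\Ls(y_i,f(x_i))+\lambda_{(n_b,b)}\|f\|_{H_b}^2,
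\qquad \fc:=\sum_{b=1}^Bw_b\hat f_b,
\end{equation}
with $\hat f_b:=0$ if $n_b=0$. The sequences are \emph{admissible} if $\lambda_{(m,b)}\to0$ and $m\lambda_{(m,b)}^2\to\infty$ as $m\to\infty$, for all $b$. The composed predictor is \emph{consistent for $P$} if, for all admissible sequences, $\Risk_P(\fc)\to\Risk_P^*$ in probability as a sequence in $[-\infty,\infty]$. It is \emph{universally consistent} if it is consistent for every $P$. This is the conclusion of \citet[Theorem~3.1]{D17}.

\section{Results}\label{results}

\subsection{$\Ls$-risk consistency}

The following condition on a region links its weight to its kernel.
\begin{itemize}
\item[\textbf{(W3)}] Every countable set $C\subset\Xb$ has a finite subset $S$ such that
\[
(x,x')\mapsto\bigl(w_b(x)+w_b(x')\bigr)\,k_b^S(x,x')
\]
is positive semi-definite on $C$.
\end{itemize}
For $S=\emptyset$ this is the Pick kernel known from interpolation by functions with nonnegative real part, see \citet{AM02}. Related conditions on subspaces of finite codimension occur in the work of \citet{AY98} on pseudomultipliers. We are not aware of an earlier connection between such conditions and the consistency of localized methods.

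\begin{thm}\label{main}
The composed predictor is universally consistent if and only if \textbf{(W3)} holds for every $b\in\{1,\dots,B\}$.
\end{thm}

The condition involves neither the loss nor the distribution. It holds if $w_b$ is constant on $\Xb$, so partitions and fixed averages of several partitions are universally consistent. The next result shows that only distributions with $\Risk_P^*=-\infty$ can cause a failure.

\begin{prp}\label{finite}
If $\Risk_P^*>-\infty$, in particular if $\E|Y|<\infty$, then the composed predictor is consistent for $P$, whether or not \textbf{(W3)} holds.
\end{prp}

For the usual kernels, \textbf{(W3)} is a severe restriction.

\begin{cor}\label{cont}
Let the kernels be continuous and let the composed predictor be universally consistent.
\begin{enumerate}[label=(\alph*)]
\item If $x_j,x_j'\in\Xb\setminus\{z\}$ both converge to $z\in\X$ and $w_b(x_j)>0$ for all $j$, then $w_b(x_j')/w_b(x_j)\to1$.
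\item If $\X$ is connected and $w_b$ is continuous on $\X$, then $w_b\equiv0$ or $\Xb=\X$.
\end{enumerate}
\end{cor}

Thus a weight may neither jump inside its region nor fade out towards the boundary.

\begin{cor}\label{gauss}
Let $\X\subset\R^d$, let every region have an interior point in $\R^d$, and let all kernels be Gaussian. The composed predictor is universally consistent if and only if every $w_b$ is constant on $\Xb$ outside a finite set.
\end{cor}

\begin{bem}
\begin{enumerate}[label=(\alph*)]
\item Other kernels do admit nonconstant weights. The RKHS of $k(x,x')=e^{-|x-x'|}$ on $\R$ is the Sobolev space $H^1(\R)$, on which multiplication by $\sin$ has a finite norm $M\ge1$. The adjoint maps $\Phi(x)$ to $\sin(x)\Phi(x)$. Hence $|\sum\alpha_i\alpha_j\sin(x_i)k(x_i,x_j)|\le M\sum\alpha_i\alpha_jk(x_i,x_j)$, and two partitions may be blended with the weights $\frac12(1\pm M^{-1}\sin x)$.
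\item Heavy-tailed noise alone is harmless. For the absolute loss and $Y=f(X)+\xi$, with independent standard Cauchy noise $\xi$ and $f\in L^1(P^X)$, the Bayes risk equals $\Risk_P(f)$ and is finite.
\item The proof of Proposition~\ref{finite} uses only convexity and Lipschitz continuity of the loss. In particular, the statement of \citet{D17} is correct for classification with the hinge loss.
\end{enumerate}
\end{bem}

\subsection{Lower bounds}

The cause of the failure can be seen with the absolute loss and two neighbouring inputs $t,t'$ of one region. Let $t$ have mass $\eps$ and a very large positive output, and let $t'$ have mass $3\eps/4$ and a very large negative output. If the kernel hardly separates the two points, the local SVM predicts about the same value $u>0$ at both. Compared with predicting zero, it gains $\eps u$ at $t$ and loses $3\eps u/4$ at $t'$. Weights $1/2$ at $t$ and $1$ at $t'$ halve the gain and keep the loss. The next theorem shows that one distribution can produce such an effect at infinitely many sample sizes, without compensation from the other regions.

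We call $P$ \emph{bad at rate} $(r_n)$ if it is concentrated on countably many points with distinct inputs and
\[
\limsup_{n\to\infty}P^n\bigl(\Risk_P(\fc)>r_n\bigr)=1 .
\]
Under such a distribution $Y$ is a function of $X$, so there is no noise.

\begin{thm}\label{lower}
Suppose that \textbf{(W3)} fails for $b=1$. Let $\lambda_{(m,b)}=c_bm^{-\beta_b}$ with $c_b>0$ and $0<\beta_b\le\beta:=\beta_1<1/2$. For each $b\ne1$ assume that $\beta_b<\beta$, or that no nonzero function in $H_b$ vanishes on all of $\Xb\setminus\X_1$.
\begin{enumerate}[label=(\alph*)]
\item For every $\varphi:[0,\infty[\,\to[0,\infty[$ with $\varphi(t)/t\to0$ as $t\to\infty$, there is a distribution with $\E\varphi(|Y|)<\infty$ that is bad at some rate $r_n\to\infty$.
\item Let $q\in[0,1[$. For every sequence $r_n\to\infty$ with $r_n=o\bigl(n^{\beta(1-q)/(1+q)}\bigr)$, there is a distribution with $\E|Y|^q<\infty$ that is bad at rate $(r_n)$.
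\item Part (b) is sharp: for every $P$ with $\E|Y|^q<\infty$,
\[
n^{-\beta(1-q)/(1+q)}\max\{\Risk_P(\fc),0\}\to0\quad\text{in probability.}
\]
\end{enumerate}
The distributions in (a) and (b) have Bayes risk $-\infty$. They can be chosen to give positive mass to $\X_1$ and to every region not contained in $\X_1$.
\end{thm}

By (a), the first moment in Proposition~\ref{finite} cannot be replaced by any weaker moment. For Gaussian kernels the assumption on $b\neq1$ holds as soon as $\Xb\setminus\X_1$ has an interior point, because the functions in $H_b$ are analytic. Then all regions may use the same regularization sequence.

\begin{bsp}\label{ex}
Let $\X=[0,3]$, $\X_1=[0,2]$ and $\X_2=[1,3]$, with the averaging weights $w_b=\Ind_{\Xb}/(\Ind_{\X_1}+\Ind_{\X_2})$ proposed by \citet{D17}. Use the absolute loss, the same Gaussian kernel and $\lambda_{(m,b)}=m^{-1/3}$ in both regions. The proof of Corollary~\ref{gauss} shows that \textbf{(W3)} fails for $b=1$. Apply Theorem~\ref{lower}(a) with $\varphi(t)=t/\log(e+t)$. We obtain a noise-free distribution that charges both regions and has $\E|Y|^q<\infty$ for all $q<1$, and for which $\Risk_P(\fc)\to+\infty$ in probability along a subsequence. By Theorem~\ref{main} with $B=1$, both local SVMs are consistent on their regions, and the risk of the global SVM tends to $-\infty$.

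\citet{D17} also requires the regions to be complete measurable spaces. This holds after restricting $\X$ to the countable set carrying $P^X$, which changes neither the predictions on that set nor the risks.
\end{bsp}

\subsection{Weighted training and robustness}

The restriction \textbf{(W3)} arises because the local SVMs are trained without weights and evaluated with them. Weighting the training loss, as in \citet{BV92}, removes it.

\begin{prp}\label{repair}
Replace $\Ls(y,t)$ by $w_b(x)\Ls(y,t)$ in the definition of the $b$-th local SVM, for every $b$. Then the composed predictor is universally consistent for all weights satisfying \textbf{(W1)} and \textbf{(W2)}.

Moreover, fix $\lambda_1,\dots,\lambda_B>0$ and replace a fraction $\eps_b$ of the conditional distribution on $\Xb\times\R$ by an arbitrary distribution on that set. The theoretical composed predictor then changes in supremum norm by at most
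\[
2|L|_1\sum_{b=1}^B\|w_b\|_\infty\,\frac{\eps_b}{\lambda_b}\,\sup_{x\in\Xb}k_b(x,x).
\]
\end{prp}

The last expression is the maxbias bound of \citet{D17}, so the modification keeps that guarantee.

\section{Summary}\label{summary}

A weighted mean of universally consistent local SVMs need not be universally consistent. For fixed regions and the losses in \textbf{(L)}, it is so exactly when the weights satisfy the Pick condition \textbf{(W3)}. For Gaussian kernels this means essentially constant weights. For all other weights, the first moment that the shifted loss was meant to remove is the weakest moment that guarantees consistency. The divergence below a first moment is shown along subsequences, and its worst rate is determined exactly. Training with the weights avoids the problem.

\appendix

\section{Proofs}

Put $\pi_b:=P^X(\Xb)$. If $\pi_b>0$, let $P_b$ be $P$ conditioned on $\Xb\times\R$, and let $f_{b,\lambda}\in H_b$ be the SVM for $P_b$. For bounded measurable $g$ define
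\[
\Delta_b(\lambda,g):=\int w_b(x)\bigl[L(y,f_{b,\lambda}(x))-L(y,g(x))\bigr]\,dP_b(x,y).
\]
The first lemma removes the sampling error in the same way as \citet{CVS09} and \citet{D17}.

\begin{lem}\label{reduce}
For admissible sequences and bounded measurable $g$,
\begin{equation}\label{red}
\Risk_P(\fc)-\Risk_P(g)\le\sum_{b:\,\pi_b>0}\pi_b\,\Delta_b(\lambda_{(n_b,b)},g)+o_P(1).
\end{equation}
Hence the composed predictor is consistent for $P$ if
\begin{equation}\label{goal}
\limsup_{\lambda\to0}\Delta_b(\lambda,g)\le0\quad\text{for all bounded measurable $g$ and all $b$ with $\pi_b>0$.}
\end{equation}
\end{lem}

\begin{proof}
Let $\pi_b>0$. Given $n_b=m\ge1$, the observations in $\Xb\times\R$ are i.i.d.\ with distribution $P_b$. By (\ref{repeq}), the conditional expectation of $\|\hat f_b-f_{b,\lambda_{(m,b)}}\|_{H_b}^2$ is at most $|L|_1^2\|k_b\|_\infty^2/(m\lambda_{(m,b)}^2)$. Since $n_b\to\infty$ almost surely, $\|\hat f_b-f_{b,\lambda_{(n_b,b)}}\|_\infty\to0$ in probability. Convexity and \textbf{(W1)} give
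\[
L(y,\fc(x))-L(y,g(x))\le\sum_bw_b(x)\bigl[L(y,\hat f_b(x))-L(y,g(x))\bigr].
\]
Integrating, and using \textbf{(W2)} and the Lipschitz continuity, we get (\ref{red}). The last claim follows because $\lambda_{(n_b,b)}\to0$ almost surely and $\Risk_P(\fc)\ge\Risk_P^*=\inf_g\Risk_P(g)$.
\end{proof}

The next two lemmas concern one kernel $k$ as in \textbf{(K)} and one distribution $P$. We write $\mu:=P^X$ and $f_\lambda:=f_{P,\lambda}$, and $h_\lambda$ is the function from Proposition~\ref{rep}.

\begin{lem}\label{weak}
Let $G(t):=|L|_1\,\E\min\{|Y|,\|k\|_\infty t\}$.
\begin{enumerate}[label=(\alph*)]
\item $\lambda\|f_\lambda\|_H^2+\E\max\{\Ls(Y,f_\lambda(X)),0\}\le G(\|f_\lambda\|_H)$.
\item For every Bochner $\mu$-integrable map $u$ from $\X$ into a Hilbert space, $\E[h_\lambda(X,Y)u(X)]\to0$ in norm as $\lambda\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Comparison with the zero function gives $\lambda\|f_\lambda\|_H^2+\Risk_P(f_\lambda)\le0$. It remains to note that $-\Ls(y,t)\le\min\{L(y,0),|L|_1|t|\}\le|L|_1\min\{|y|,|t|\}$.

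(b) By dominated convergence, $G(t)/t\to0$ as $t\to\infty$. If $\lambda\|f_\lambda\|_H\ge c>0$ along a sequence $\lambda\to0$, then $\|f_\lambda\|_H\to\infty$ along it, and (a) gives $c\le G(\|f_\lambda\|_H)/\|f_\lambda\|_H\to0$. Hence $\lambda\|f_\lambda\|_H\to0$. For $u\in H$, (\ref{repeq}) now yields $\E[h_\lambda u]=-2\lambda\langle f_\lambda,u\rangle_H\to0$. Since $|h_\lambda|\le|L|_1$, this extends by denseness to $u\in L^1(\mu)$, then to simple vector-valued maps, and then to all Bochner integrable maps.
\end{proof}

We have no bound on $|f_\lambda(x)|$ that is uniform in $\lambda$. The following lemma provides one-sided bounds instead, with any prescribed pattern of signs.

\begin{lem}\label{signs}
There is a function $M:\X\to[0,\infty[$ such that every sequence $\lambda_j\to0$ has a subsequence with the following property. For $\mu^{\N}$-almost every $(x_i)_{i\in\N}$, every $m\in\N$ and every $\sigma\in\{-1,1\}^m$, infinitely many indices $j$ of the subsequence satisfy
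\[
\sigma_if_{\lambda_j}(x_i)\le M(x_i)\qquad\text{for all }i\le m.
\]
\end{lem}

\begin{proof}
Put $\bar h_j(x):=\int h_{\lambda_j}(x,y)\,dP(y|x)$ and $\eta:=\frac12\min\{a_1,a_{-1}\}$. The number $h_{\lambda_j}(x,y)$ lies between the one-sided derivatives $\psi'_-$ and $\psi'_+$ at $f_{\lambda_j}(x)-y$. By dominated convergence, $\int\psi'_\pm(t-y)\,dP(y|x)$ tends to $a_1$ as $t\to\infty$ and to $-a_{-1}$ as $t\to-\infty$. So there is $M(x)\in[0,\infty[$, depending only on $\psi$ and $P(\cdot|x)$, such that for $s\in\{-1,1\}$
\begin{equation}\label{onesided}
s\bar h_j(x)\le\eta\quad\Longrightarrow\quad sf_{\lambda_j}(x)\le M(x).
\end{equation}
Let $\chi_j^s$ be the indicator of $\{s\bar h_j\le\eta\}$. Then $\chi_j^s\ge(\eta-s\bar h_j)/(\eta+|L|_1)$. Pass to a subsequence along which $\chi_j^s$ converges weakly in $L^2(\mu)$ to some $\chi^s$, for both signs. By Lemma~\ref{weak}(b), $\bar h_j\to0$ weakly. Hence $\chi^s\ge\eta/(\eta+|L|_1)>0$ almost everywhere.

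Fix $m$, $\sigma$ and $J\in\N$. The functions $\prod_{i\le m}\chi_j^{\sigma_i}(x_i)$ are bounded and converge weakly in $L^2(\mu^m)$ to $\prod_{i\le m}\chi^{\sigma_i}(x_i)$, as one checks on product functions. Let $N$ be the set on which they vanish for all $j\ge J$. The limit has integral zero over $N$ and is positive almost everywhere, so $\mu^m(N)=0$. A union over the countably many $(m,\sigma,J)$ and (\ref{onesided}) complete the proof.
\end{proof}

\begin{lem}\label{flag}
Every sequence $(u_j)$ in a finite-dimensional inner product space $F$ has a subsequence along which, for every $e\in F$, the sign of $\langle e,u_j\rangle$ is eventually constant.
\end{lem}

\begin{proof}
We use induction on $\dim F$. The claim is clear if infinitely many $u_j$ vanish, which covers $\dim F=0$. Otherwise pass to a subsequence with $u_j/\|u_j\|\to u$. This settles all $e$ with $\langle e,u\rangle\ne0$. For $e\in u^\perp$, apply the induction hypothesis to the projections of the $u_j$ onto $u^\perp$.
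\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If \textbf{(W3)} fails for some region, say for $b=1$, apply Theorem~\ref{lower}(a) with $\beta_1=1/3$ and $\beta_b=1/4$ for $b\ne1$. These sequences are admissible and $\Risk_P^*\le0$, so universal consistency fails. The proof of Theorem~\ref{lower} below does not use Theorem~\ref{main}.

Now assume \textbf{(W3)}. We verify (\ref{goal}) for a fixed $b$ and drop this index. Thus $P$ stands for $P_b$, and $\mu$ is concentrated on $\Xb$. The subgradient inequality gives
\[
\Delta(\lambda,g)\le\E[wh_\lambda f_\lambda]-\E[wh_\lambda g],
\]
and the last term tends to zero by Lemma~\ref{weak}(b). It therefore suffices to prove
\begin{equation}\label{core}
\limsup_{\lambda\to0}\E[wh_\lambda f_\lambda]\le0.
\end{equation}

\emph{Step 1: a quadratic form.} Define $\Psi(x):=(\Phi(x),w(x)\Phi(x))$ in the separable Hilbert space $H\oplus H$. Let $\Sigma$ be the support of the image of $\mu$ under $\Psi$, and let $V$ be the closed span of $\Sigma$. For $v=(v',v'')\in V$ put $Q(v):=\langle v',v''\rangle_H$. The vector $v_\lambda:=-(2\lambda)^{-1}\E[h_\lambda\Psi]$ lies in $V$. By (\ref{repeq}) and Lemma~\ref{weak}(b),
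\begin{equation}\label{vl}
v_\lambda'=f_\lambda,\qquad\E[wh_\lambda f_\lambda]=-2\lambda Q(v_\lambda),\qquad\lambda\|v_\lambda\|\to0\quad(\lambda\to0).
\end{equation}
The form $Q$ is represented by a bounded self-adjoint operator on $V$. Let $A$ and $U$ be the square roots of its positive and negative parts. Then
\[
Q(v)=\|Av\|^2-\|Uv\|^2,\qquad AU=0 .
\]

\emph{Step 2: the negative part is controlled by point evaluations.} Call a sequence $(x_i)$ in $\Xb$ \emph{typical} if the points $\Psi(x_i)$ lie in $\Sigma$ and are dense in $\Sigma$. By separability, $\mu^\N$-almost every sequence is typical. Fix a typical sequence and apply \textbf{(W3)} to $C=\{x_i\mid i\in\N\}$. Choose $m$ with $S\subset\{x_1,\dots,x_m\}$. Let $T:V\to\R^m$ be the map $Tv:=(v'(x_i))_{i\le m}$, and let $V_0$ be the span of $\Psi(C)$, which is dense in $V$.

If $v=\sum_x\alpha_x\Psi(x)\in V_0\cap\ker T$, then $v'\in H^S$ equals its own projection $\sum_x\alpha_xk^S(\cdot,x)$. Consequently
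\[
Q(v)=\sum_x\alpha_xw(x)v'(x)=\frac12\sum_{x,x'}\alpha_x\alpha_{x'}\bigl(w(x)+w(x')\bigr)k^S(x,x')\ge0 .
\]
The space $V_0\cap\ker T$ is dense in $\ker T$. Indeed, $T(V_0)=T(V)$, so $T$ has a linear right inverse $T^-:T(V)\to V_0$, and $v_l\in V_0$ with $v_l\to v\in\ker T$ gives $v_l-T^-Tv_l\to v$. Hence $Q\ge0$ on $\ker T$.

On $F:=U(V)$ the operator $A$ vanishes and $U$ is injective. So $Q<0$ on $F\setminus\{0\}$ and $F\cap\ker T=\{0\}$. Thus $F$ has finite dimension. Note that $F$ does not depend on the typical sequence.

Since $\|Uv\|\le\|Av\|$ on $\ker T$, the rule $Av\mapsto Uv$ defines a linear contraction on $A(\ker T)$. Extend it by continuity, and by zero on the orthogonal complement, to a contraction $Z:V\to F$. The map $U-ZA$ vanishes on $\ker T$, so there are $e_1,\dots,e_m\in F$ with
\[
Uv=ZAv+\sum_{i=1}^mv'(x_i)e_i\qquad\text{for all }v\in V.
\]
Take the inner product with $Uv$ and use $\langle ZAv,Uv\rangle\le\frac12\|Av\|^2+\frac12\|Uv\|^2$. We obtain
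\begin{equation}\label{cert}
-Q(v)\le2\sum_{i=1}^mv'(x_i)\langle e_i,Uv\rangle\qquad\text{for all }v\in V.
\end{equation}

\emph{Step 3: choice of signs.} Suppose that (\ref{core}) is false. Then $\E[wh_{\lambda_j}f_{\lambda_j}]\ge c>0$ for some sequence $\lambda_j\to0$. Put $u_j:=\lambda_jUv_{\lambda_j}\in F$. By (\ref{vl}), $u_j\to0$. Pass to a subsequence as in Lemma~\ref{flag}, and then to a further subsequence as in Lemma~\ref{signs}. Now choose a typical sequence $(x_i)$ for which the conclusion of Lemma~\ref{signs} holds, and take $m$ and $e_1,\dots,e_m$ from Step~2.

By Lemma~\ref{flag} there are $\sigma_i\in\{-1,1\}$ with $\langle e_i,u_j\rangle=\sigma_i|\langle e_i,u_j\rangle|$ for all $i\le m$ and all large $j$. By (\ref{vl}), (\ref{cert}) and Lemma~\ref{signs}, infinitely many $j$ satisfy
\[
c\le4\sum_{i=1}^m\sigma_if_{\lambda_j}(x_i)\,|\langle e_i,u_j\rangle|\le4\sum_{i=1}^mM(x_i)\,|\langle e_i,u_j\rangle| .
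\]
The right-hand side tends to zero. This contradiction proves (\ref{core}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{finite}]
We have $\Risk_P^*\ge-\E L(Y,0)\ge-|L|_1\E|Y|$, so a first moment makes the Bayes risk finite. Now let $\Risk_P^*>-\infty$ and $\pi_b>0$. Functions that vanish outside $\Xb$ show that $\pi_b\Risk_{P_b}^*\ge\Risk_P^*>-\infty$. For all $u\in H_b$ we have $\Risk_{P_b}(f_{b,\lambda})\le\Risk_{P_b}(u)+\lambda\|u\|_{H_b}^2$. Together with \textbf{(K)} and the Lipschitz continuity, this gives $\Risk_{P_b}(f_{b,\lambda})\to\Risk_{P_b}^*$ as $\lambda\to0$.

Given a bounded measurable $g$, put $D(x):=\int[L(y,f_{b,\lambda}(x))-L(y,g(x))]\,dP(y|x)$. Let $\tilde f$ equal $g$ on $\{D>0\}$ and $f_{b,\lambda}$ elsewhere. Then
\[
\Delta_b(\lambda,g)\le\int\max\{D,0\}\,dP_b^X=\Risk_{P_b}(f_{b,\lambda})-\Risk_{P_b}(\tilde f)\le\Risk_{P_b}(f_{b,\lambda})-\Risk_{P_b}^*\to0,
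\]
which is (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cont}]
By Theorem~\ref{main}, \textbf{(W3)} holds. We drop the index $b$ from $w_b$, $k_b$ and $H_b$.

(a) Apply \textbf{(W3)} to $C=\{x_j,x_j'\mid j\in\N\}$. Then $z\notin S$. Condition \textbf{(K)} for the uniform distribution on $S\cup\{z\}$ provides $f\in H^S$ with $f(z)=1$, so $k^S(z,z)>0$. The kernel $k^S$ is continuous, since it differs from $k$ by a finite linear combination of products $k(x,s)k(x',s')$. With $t_j:=w(x_j')/w(x_j)$, the $2\times2$ minors of the Pick kernel give
\[
4t_j\,k^S(x_j,x_j)\,k^S(x_j',x_j')\ge(1+t_j)^2\,k^S(x_j,x_j')^2 .
\]
Hence $\liminf4t_j/(1+t_j)^2\ge1$, which forces $t_j\to1$.

(b) Otherwise $\{w>0\}$ is a nonempty proper open subset of $\X$. It has a boundary point $z$, and $w(z)=0$. Choose $x_j\to z$ with $w(x_j)>0$. Since $w(x_j)\to0$, there is a subsequence $(x_j')$ with $w(x_j')\le w(x_j)/2$. This contradicts (a).
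\end{proof}

\begin{proof}[Proof of Corollary~\ref{gauss}]
We show that \textbf{(W3)} holds for $b$ if and only if $w=w_b$ is constant on $\Xb$ outside a finite set. If $w=c$ on $\Xb\setminus S_0$ with $S_0$ finite, take $S=C\cap S_0$. As $k^S(\cdot,s)=0$ for $s\in S$, the Pick kernel equals $2ck^S$ on $C$.

For the converse we adapt the classical argument that the Fock space has only constant multipliers; compare \citet{AY98}. By \citet{SHS06}, the Gaussian RKHS over a set with an interior point consists of the functions
\[
f(x)=e^{-\gamma^{-2}\|x\|_2^2}\sum_{\kappa\in\N_0^d}\xi_\kappa x^\kappa,\qquad\|f\|_H^2=\sum_\kappa\xi_\kappa^2\,\kappa!\,(\gamma^2/2)^{|\kappa|}<\infty .
\]
They extend to entire functions on $\mathbb C^d$, and evaluation at each $z\in\mathbb C^d$ is bounded on $H$.

Choose a countable $C\subset\Xb$ such that $\{(x,w(x))\mid x\in C\}$ is dense in the graph of $w$ over $\Xb$, and take $S$ from \textbf{(W3)}. By continuity of $k^S$, the Pick kernel is positive semi-definite on all of $\Xb$. Put $\phi:=(1-w)/(1+w)$. Since
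\[
1-\phi(x)\phi(x')=\frac{2(w(x)+w(x'))}{(1+w(x))(1+w(x'))},
\]
the kernel $(1-\phi(x)\phi(x'))k^S(x,x')$ is positive semi-definite on $\Xb$. So $k^S(\cdot,x)\mapsto\phi(x)k^S(\cdot,x)$, $x\in\Xb$, extends to a contraction of $H^S$. Its adjoint $W$ satisfies $Wf=\phi f$ on $\Xb$.

Let $f_0(x):=e^{-\gamma^{-2}\|x\|_2^2}\prod_{s\in S}\|x-s\|_2^2$, which lies in $H^S$, and let $f_l:=W^lf_0$. The identity $f_1^l=f_lf_0^{l-1}$ holds on $\Xb$, hence on $\mathbb C^d$. For fixed $z$ the values $f_l(z)$ are bounded in $l$. Taking $l$-th roots gives $|f_1|\le|f_0|$ on $\mathbb C^d$. By Riemann's extension theorem and Liouville's theorem, $f_1/f_0$ is constant. The real zeros of $f_0$ are the points of $S$, so $\phi$ and $w$ are constant on $\Xb\setminus S$.
\end{proof}

We turn to Theorem~\ref{lower} and work under its assumptions. Fix $\varphi\ge0$ and a positive sequence $r_n\to\infty$, and put
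\[
\eps_n:=\sqrt{r_nn^{-\beta}},\qquad\rho_n:=\sqrt{r_nn^{\beta}},\qquad\text{so that }\eps_n\rho_n=r_n.
\]
We assume for now that
\begin{equation}\label{scales}
\eps_n\to0\qquad\text{and}\qquad\eps_n\varphi(K\rho_n)\to0\quad\text{for every }K\in\N.
\end{equation}
Let $C\subset\X_1$ be a countable set for which no finite $S$ as in \textbf{(W3)} exists, and let $I:=\{b\mid\Xb\cap C\ne\emptyset\}$. Let $\mathcal P$ be the set of distributions $\sum_{s\in S}p_s\delta_{(s,y_s)}$ such that $S\subset\X$ is finite, all $p_s$ are positive, $S\cap\X_1\subset C$, and $S$ meets $\Xb$ for every $b\in I$. We write $\|\cdot\|_{TV}$ for the total variation norm.

\begin{lem}\label{step}
For $\nu\in\mathcal P$ and $\delta>0$ there are $n>1/\delta$ and $\nu'\in\mathcal P$ such that every atom of $\nu$ is an atom of $\nu'$, and
\[
\|\nu'-\nu\|_{TV}\le\delta,\qquad\E_{\nu'}\varphi(|Y|)\le\E_\nu\varphi(|Y|)+\delta,\qquad(\nu')^n\bigl(\Risk_{\nu'}(\fc)>2r_n\bigr)\ge1-\delta .
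\]
\end{lem}

\begin{proof}
\emph{Step 1: a negative direction.} Write $\nu=\sum_{s\in S}p_s\delta_{(s,y_s)}$ and $S_b:=S\cap\Xb$. For a finite set $T\subset C$ and coefficients $(\alpha_t)_{t\in T}$ put $T_b:=T\cap\Xb$ and
\[
Q_b:=\sum_{t,t'\in T_b}\alpha_t\alpha_{t'}\,w_b(t)\,k_b^{S_b}(t,t').
\]
Since $S_1\subset C$, we can choose $T$ and nonzero $\alpha_t$ with $Q_1<0$. Points of $S_1$ do not contribute to $Q_1$, so we may assume $T\cap S=\emptyset$. Let $I_0:=\{b\in I\mid\beta_b=\beta\}$, which contains $1$. For $b\in I_0$ put $\theta_b:=c_b\,\nu^X(\Xb)^{1-\beta}>0$.

For $b\in I_0\setminus\{1\}$, the functions $k_b(\cdot,x)$ with $x\in\Xb\setminus\X_1$ span a dense subspace of $H_b$, by the assumption of Theorem~\ref{lower}. Adding finitely many such points to $S$ therefore makes all $k_b^{S_b}(t,t)$, $t\in T_b$, as small as we like, and further points do not increase them. By the Cauchy--Schwarz inequality, all $|Q_b|$ with $b\in I_0\setminus\{1\}$ become as small as we like, while $Q_1$ is unchanged. We give the added points the output $0$ and small positive masses, and renormalize. The result lies in $\mathcal P$. The changes in total variation, in $\E\varphi(|Y|)$ and in the $\theta_b$ can be made arbitrarily small. Replacing $\nu$ by this distribution and $\delta$ by $\delta/2$, we may thus assume that $\sum_{b\in I_0}Q_b/\theta_b<0$. We rescale $\alpha$ so that
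\begin{equation}\label{three}
-\sum_{b\in I_0}\frac{Q_b}{2\theta_b}=3 .
\end{equation}
Define
\[
g_b:=\frac1{2\theta_b}\sum_{t\in T_b}\alpha_tk_b^{S_b}(\cdot,t)\quad(b\in I_0),\qquad g_b:=0\quad(b\in I\setminus I_0).
\]
For $b\in I_0$, the function $g_b$ is the unique minimizer over $H_b^{S_b}$ of
\[
J_b(g):=-\sum_{t\in T_b}\alpha_tg(t)+\theta_b\|g\|_{H_b}^2 .
\]

\emph{Step 2: the perturbation.} Choose $K\in\N$ with $K\ge|g_b(t)|$ for all $b\in I$ and $t\in T$. Let $\sigma_t$ be the sign of $\alpha_t$ and $m_t:=|\alpha_t|/a_{-\sigma_t}$. For large $n$,
\[
\nu_{(n)}:=\Bigl(1-\eps_n\sum_{t\in T}m_t\Bigr)\nu+\eps_n\sum_{t\in T}m_t\,\delta_{(t,\,\sigma_tK\rho_n)}
\]
belongs to $\mathcal P$. By (\ref{scales}), it has all the required properties for large $n$, except possibly the last one.

Let $\hat p_x$ be the relative frequency of the input $x$ in a sample of size $n$ from $\nu_{(n)}$. We have $n\eps_n\to\infty$. By Chebyshev's inequality, there are sets of samples, with probability tending to one, on which uniformly
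\begin{equation}\label{freq}
\hat p_s\to p_s\quad(s\in S),\qquad\hat p_t/\eps_n\to m_t\quad(t\in T).
\end{equation}
It suffices to show that $\liminf\Risk_{\nu_{(n)}}(\fc)/r_n\ge3$ for every deterministic sequence of samples satisfying (\ref{freq}). We can then apply this to a sample of smallest risk in each of these finite sets, and take $\nu'=\nu_{(n)}$ with $n$ large.

\emph{Step 3: limits of the local SVMs.} Put $d_{n,t}(u):=\Ls(\sigma_tK\rho_n,\rho_nu)/\rho_n$. These functions are convex, $|L|_1$-Lipschitz and zero at $0$. Since $\rho_n\to\infty$, they converge pointwise, and hence locally uniformly, to a convex function $d_t$. For $|u|\le K$ we have $d_t(u)=-\sigma_ta_{-\sigma_t}u$. By convexity,
\begin{equation}\label{lin}
m_td_t(u)\ge-\alpha_tu\quad\text{for all }u\in\R,\quad\text{with equality for }|u|\le K.
\end{equation}
Fix $b\in I$ and put $g_{n,b}:=\hat f_b/\rho_n$. Multiplying the objective in (\ref{method}) by $n_b/(nr_n)$ and adding a constant, we see that $g_{n,b}$ minimizes
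\[
J_{n,b}(g):=\frac1{r_n}\sum_{s\in S_b}\hat p_s\,\psi(\rho_ng(s)-y_s)+\sum_{t\in T_b}\frac{\hat p_t}{\eps_n}\,d_{n,t}(g(t))+\theta_{n,b}\|g\|_{H_b}^2
\]
over $H_b$, where $\theta_{n,b}:=c_b(n_b/n)^{1-\beta_b}n^{\beta-\beta_b}$. The first sum is nonnegative. The second is at most $c\|g\|_{H_b}$ in absolute value, with $c$ independent of $n$. Also $J_{n,b}(0)\to0$. Therefore
\[
\theta_{n,b}\|g_{n,b}\|_{H_b}^2\le c\|g_{n,b}\|_{H_b}+o(1).
\]
If $b\notin I_0$, then $\theta_{n,b}\to\infty$ and so $g_{n,b}\to0=g_b$.

If $b\in I_0$, then $\theta_{n,b}\to\theta_b$ and $(g_{n,b})_n$ is bounded in $H_b$. Hence the first term of $J_{n,b}(g_{n,b})$ is bounded. For $s\in S_b$ this means $\psi(\rho_ng_{n,b}(s)-y_s)=O(r_n)=o(\rho_n)$. As $\psi$ grows linearly in both directions, $g_{n,b}(s)\to0$. So every weak limit $g$ of a subsequence lies in $H_b^{S_b}$. Along that subsequence, (\ref{lin}) and the weak lower semicontinuity of the norm give
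\[
J_b(g)\le\liminf J_{n,b}(g_{n,b})\le\lim J_{n,b}(g_b)=J_b(g_b).
\]
The last equality uses $g_b=0$ on $S_b$, $r_n\to\infty$ and $|g_b(t)|\le K$. Thus $g=g_b$. We have shown that $g_{n,b}\to g_b$ weakly, and so pointwise, for every $b\in I$.

\emph{Step 4: the composed risk.} On $S$ we use $\Ls(y,\cdot)\ge-L(y,0)$. At the points of $T$ only regions in $I$ have nonzero weight. Hence
\[
\frac{\Risk_{\nu_{(n)}}(\fc)}{r_n}\ge-\frac1{r_n}\sum_{s\in S}p_sL(y_s,0)+\sum_{t\in T}m_t\,d_{n,t}\Bigl(\sum_{b\in I}w_b(t)g_{n,b}(t)\Bigr).
\]
The arguments of $d_{n,t}$ converge to numbers in $[-K,K]$. By (\ref{lin}) and (\ref{three}), the right-hand side converges to
\[
-\sum_{b\in I_0}\sum_{t\in T_b}\alpha_tw_b(t)g_b(t)=-\sum_{b\in I_0}\frac{Q_b}{2\theta_b}=3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We first show that (\ref{scales}) yields a distribution that is bad at rate $(r_n)$ and has $\E\varphi(|Y|)<\infty$. We add perturbations at widely separated sample sizes, a device familiar from lower bounds for individual distributions; see \citet[Chapter~7]{DGL96}.

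By (\ref{repeq}) there are constants $\Gamma_n$ with $\|\fc\|_\infty\le\Gamma_n$ for all samples of size $n$. Start with $\nu_0\in\mathcal P$ that also charges every region not contained in $\X_1$. Let $\delta_1>0$ be less than half the mass of its smallest atom. Given $\nu_{j-1}$ and $\delta_j$, Lemma~\ref{step} provides $\nu_j$ and a sample size $N_j>1/\delta_j$. Put
\[
\delta_{j+1}:=\min\Bigl\{\frac{\delta_j}2,\ \frac{2^{-j}}{N_j+|L|_1\Gamma_{N_j}}\Bigr\}.
\]
Then $N_j\to\infty$, and $\nu_j$ converges in total variation to a distribution $P$ with $\|P-\nu_j\|_{TV}\le2\delta_{j+1}$. This distribution is concentrated on the increasing union of the sets of atoms, whose inputs are distinct. It charges every atom of $\nu_0$. Fatou's lemma gives $\E_P\varphi(|Y|)\le\E_{\nu_0}\varphi(|Y|)+2\delta_1<\infty$.

For every sample of size $N_j$, the risks of $f_{N_j}^{comp}$ under $P$ and $\nu_j$ differ by at most $2\delta_{j+1}|L|_1\Gamma_{N_j}\le1$. Moreover, $\|P^{N_j}-\nu_j^{N_j}\|_{TV}\le2\delta_{j+1}N_j\le2^{1-j}$. As soon as $r_{N_j}\ge1$, we conclude that
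\[
P^{N_j}\bigl(\Risk_P(f_{N_j}^{comp})>r_{N_j}\bigr)\ge1-\delta_j-2^{1-j}\to1 .
\]
So $P$ is bad at rate $(r_n)$. By Proposition~\ref{finite}, $\Risk_P^*=-\infty$.

(a) The function $\omega(s):=\sup_{t\ge s}\varphi(t)/t$ tends to zero as $s\to\infty$. Let $r_n\ge1$ tend to infinity so slowly that $r_nn^{-\beta}\to0$ and $r_n\omega(n^{\beta/2})\to0$. Then $\eps_n\varphi(K\rho_n)\le Kr_n\omega(n^{\beta/2})\to0$, and (\ref{scales}) holds.

(b) For $\varphi(t)=t^q$ we have $\eps_n\varphi(K\rho_n)=K^q\bigl(r_n^{1+q}n^{-\beta(1-q)}\bigr)^{1/2}\to0$. Also $\eps_n\to0$, so (\ref{scales}) holds.

(c) Let $\pi_b>0$ and apply Lemma~\ref{weak}(a) to $P_b$. The quotient $\min\{|Y|,t\}/t^{1-q}$ is at most $|Y|^q$ and tends to zero as $t\to\infty$. Hence $G(t)\le ct^{1-q}$ for a constant $c>0$, and $G(t)=o(t^{1-q})$ as $t\to\infty$. The lemma first gives $\|f_{b,\lambda}\|_{H_b}\le(c/\lambda)^{1/(1+q)}$ and then
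\[
\Delta_b(\lambda,0)\le\E_{P_b}\max\{\Ls(Y,f_{b,\lambda}(X)),0\}\le G\bigl((c/\lambda)^{1/(1+q)}\bigr)=o\bigl(\lambda^{-(1-q)/(1+q)}\bigr)
\]
as $\lambda\to0$. Since $\lambda_{(n_b,b)}\to0$ almost surely and $\lambda_{(n_b,b)}\ge c_bn^{-\beta}$, the claim follows from (\ref{red}) with $g=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{repair}]
The loss $w_b(x)L(y,t)$ is convex and $|L|_1$-Lipschitz in $t$, so Proposition~\ref{rep} applies to it. Lemma~\ref{reduce} holds with the same proof when $f_{b,\lambda}$ denotes the SVM for this loss. By the minimizing property, every $u\in H_b$ satisfies
\[
\Delta_b(\lambda,g)\le\int w_b(x)\bigl[L(y,u(x))-L(y,g(x))\bigr]\,dP_b+\lambda\|u\|_{H_b}^2\le|L|_1\|u-g\|_{L^1(P_b^X)}+\lambda\|u\|_{H_b}^2 .
\]
Letting $\lambda\to0$ and using \textbf{(K)}, we get (\ref{goal}).

By (\ref{repeq}), the contamination moves the $b$-th local SVM by at most $2\eps_b|L|_1\lambda_b^{-1}\sup_{x\in\Xb}\sqrt{k_b(x,x)}$ in $H_b$. Evaluating at points of $\Xb$, multiplying by $w_b$ and summing over $b$ gives the stated bound.
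\end{proof}

\section{About shifted Bayes risks}\label{shift}

Let $f$ be measurable and suppose that the integral $\Risk_P(f)$ exists in $[-\infty,\infty]$. Since $\Ls(y,0)=0$, monotone convergence for the positive and negative parts shows that $\Risk_P(f\Ind_{\{|f|\le m\}})\to\Risk_P(f)$ as $m\to\infty$. Our Bayes risk therefore agrees with the infimum over all measurable functions that have a risk.

The shift makes the risk of every bounded function finite, but not the infimum. If $Y$ is a function of $X$, then $\Risk_P^*=-\E L(Y,0)$, which is $-\infty$ exactly when $\E|Y|=\infty$.

This explains where the proof of \citet[Theorem~3.1]{D17} breaks down. In its second error term, integrals of weighted loss differences are bounded by the unweighted integrals over $\Xb$, although the integrand has no fixed sign. When the Bayes risk is finite, one can pass to the positive part of the conditional loss difference, as in the proof of Proposition~\ref{finite}. When it is $-\infty$, a local SVM can be consistent while its losses on one part of the region grow without bound, because its gains elsewhere grow faster. Theorem~\ref{main} identifies the weights for which the gains always prevail.

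\end{document}
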